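\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Vset}{\mathcal{V}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mix}{\mathfrak m_\rho}

\begin{document}
\begin{frontmatter}

\title{A Ratio-Martingale Proof of Time-Uniform Validity for Coverage-Constrained Conformal Model Selection}
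\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When several conformal pipelines run on one outcome stream, an analyst wants to know which could be the cheapest among those with adequate coverage. Li and Zhu (2026) answer this question with Coverage-Constrained Sequential Model Confidence Sets (CC-SMCS). Their main theorem says that, with probability at least $1-\delta$, these sets bracket the feasible pipelines and retain all constrained optimizers at all times. Its proof builds an exponential supermartingale from Fan's inequality and a conditional recentering estimate. We give a shorter, self-contained proof with the same assumptions, boundary and constants. It uses a product of ratios of linear functions, which is a martingale by inspection. One differentiation compares a mixture of these products with the function that defines the boundary. One first-passage bound then handles every pipeline, every constraint and both tails.
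\end{abstract}
\end{frontmatter}

\section{Introduction}

Conformal prediction attaches to each forecast a set that is meant to contain the outcome at a stated rate \citep{vovk2005}. Competing pipelines produce sets of different sizes, and on dependent or drifting data some of them miss that rate. The natural target at time $t$ is therefore the set $\M_t^\star$ of cheapest pipelines among those that meet the coverage constraints. \citet{li2026} construct observable sets $\widehat\M_t^{\proj}$ with
\[
\Pp\bigl(\forall t\geq1:\ \M_t^\star\subseteq\widehat\M_t^{\proj}\bigr)\geq1-\delta,
\]
together with inner and outer estimates of the feasible set.

The difficulty in the proof is a mismatch of centers. Let $x_s\in[-1,1]$ be the error made in predicting a weighted miss indicator, and let $y_s$ be its unknown conditional mean. One has to bound the centered sum $\sum(x_s-y_s)$ in terms of the uncentered sum of squares $\sum x_s^2$, since only the latter is observed. The standard argument places both sums in an exponential and then shows, through two successive estimates, that the result is a supermartingale \citep{howard2021}.

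We start from the rational function
\begin{equation}
K_t(\lambda)=\prod_{s=1}^t\frac{1+\lambda x_s}{1+\lambda y_s},\qquad -1<\lambda<1.
\label{eq:ratio}
\end{equation}
Each denominator is the conditional mean of its numerator, so no estimate is needed to see that $K_t(\lambda)$ is a martingale, for either sign of $\lambda$. The centered sum and the uncentered squares both appear when $\log K_t$ is differentiated.

The theorem and the procedure are those of \citet{li2026}. Only the proof is ours.

\paragraph{Contributions.}
\begin{enumerate}
\item We reduce the analysis to one deterministic inequality for \eqref{eq:ratio}, proved by a single differentiation (Lemma~\ref{lem:ratio}).
\item We deduce Theorem~5.2 of \citet{li2026} in full from one martingale. The proof quotes no concentration or maximal inequality.
\end{enumerate}

\section{Related Work}

\paragraph{Model confidence sets.}
\citet{hansen2011} introduced model confidence sets, and \citet{arnold2026} made them sequential. \citet{li2026} added unknown coverage constraints and control them by union bounds. We average over the constraints, as \citet[Section~3.3]{arnold2026} do over pairs of models.

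\paragraph{Empirical-Bernstein confidence sequences.}
The boundary used here comes from Theorem~4 and Proposition~9 of \citet{howard2021}. They combine an inequality of \citet{fan2015} with the method of mixtures \citep{robbins1970} and the maximal inequality of \citet{ville1939}. \citet{waudby2022} follow the same route, and \citet{chugg2025} give a signed variant with a different variance process. The closest construction to \eqref{eq:ratio} is the supermartingale $\prod_s(1+\lambda x_s)e^{-\lambda y_s}$ of \citet{mineiro2022}, who compares it with the exponential process by citing Fan's inequality. We keep his linear factors and normalize them exactly.

\paragraph{Betting martingales.}
Dividing a factor by its conditional mean is a classical device, which \citet[Section~4]{fan2015} apply to exponential factors. The product \eqref{eq:ratio} is a capital process in the sense of \citet{waudby2024}, with stake $\lambda/(1+\lambda y_s)$ on $x_s-y_s$. Those authors also split capital between the two signs. Pathwise lower bounds on a mixture of capital processes yield confidence sequences in \citet{orabona2021}, \citet{ryu2022} and \citet{orabona2026}. We follow that pattern. We are not aware of an earlier derivation of the present boundary from the ratio \eqref{eq:ratio}.

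\section{Setup and Target}

We use the notation of \citet{li2026}. Outcomes $Y_1,Y_2,\ldots$ are defined on a probability space with filtration $(\G_t)_{t\geq0}$. Pipeline $m\in[M]$ issues a set $C_{mrt}$ for each constraint $r\in[R]$. That constraint has a tolerance $\tau_r\in(0,1)$ and exposures $a_{rt}\in[0,1]$, with running total $A_{r,t}=\sum_{s\leq t}a_{rs}$. Put
\[
B_{mrt}=\1\{Y_t\notin C_{mrt}\},\qquad
X_{mrt}=a_{rt}(B_{mrt}-\tau_r),\qquad
\mu_{mrt}=\E[X_{mrt}\mid\G_{t-1}].
\]
The average excess miscoverage is $\Gamma_{mr,t}=A_{r,t}^{-1}\sum_{s\leq t}\mu_{mrs}$, taken to be $0$ when $A_{r,t}=0$. Given costs $c_{mt}\geq0$ and weights $w_t\geq0$, the average cost is $Q_{m,t}=\sum_{s\leq t}w_sc_{ms}\big/\sum_{s\leq t}w_s$.

\begin{definition}[Feasible and oracle sets]
For a matrix $g\in\R^{M\times R}$, let
\[
\Vset(g)=\{m:g_{mr}\leq0\text{ for all }r\},\qquad
\M_t(g)=\argmin_{m\in\Vset(g)}Q_{m,t},
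\]
where an argmin over the empty set is empty. With $\Gamma_t=(\Gamma_{mr,t})_{m,r}$, the targets are $\Vset_t^\star=\Vset(\Gamma_t)$ and $\M_t^\star=\M_t(\Gamma_t)$.
\end{definition}

\section{Coverage-Constrained Sequential Model Confidence Sets}

\subsection{Confidence bounds for coverage risk}

The procedure predicts $B_{mrt}$ by $\widehat B_{mrt}=A_{r,t-1}^{-1}\sum_{s<t}a_{rs}B_{mrs}$, or by $\widehat B_{mrt}=\tau_r$ when $A_{r,t-1}=0$. It records
\[
S_{mr,t}=\sum_{s\leq t}X_{mrs},\qquad
V_{mr,t}=\sum_{s\leq t}a_{rs}^2(B_{mrs}-\widehat B_{mrs})^2.
\]
Write $\gamma(a,h)=\int_0^hu^{a-1}e^{-u}\,du$. For $\rho>0$, $\eta\in(0,1)$ and $z,v\geq0$, the gamma-exponential mixture function and its boundary are
\begin{align}
\mix(z,v)&=\frac{\rho^\rho e^{z+v}\,\gamma(v+\rho,z+v+\rho)}{\gamma(\rho,\rho)\,(z+v+\rho)^{v+\rho}},
\label{eq:mix}\\
b_{\eta,\rho}(v)&=\inf\{z\geq0:\mix(z,v)\geq2/\eta\}.
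\label{eq:boundary}
\end{align}
Given error levels $\eta_{mr}$, the confidence bounds are
\begin{equation}
L_{mr,t}=\frac{S_{mr,t}-b_{\eta_{mr},\rho}(V_{mr,t})}{A_{r,t}},\qquad
U_{mr,t}=\frac{S_{mr,t}+b_{\eta_{mr},\rho}(V_{mr,t})}{A_{r,t}}.
\label{eq:LU}
\end{equation}
They equal $-\infty$ and $+\infty$, respectively, when $A_{r,t}=0$.

\subsection{The reported sets}

The certified and the possibly feasible pipelines are
\[
\widehat\Vset_t^{\cert}=\{m:U_{mr,t}\leq0\text{ for all }r\},\qquad
\widehat\Vset_t^{\pos}=\{m:L_{mr,t}\leq0\text{ for all }r\}.
\]
Let $\Cset_t$ be the set of real matrices $g$ with $L_{mr,t}\leq g_{mr}\leq U_{mr,t}$ for all $m,r$. The CC-SMCS has a projection form and an operational form,
\[
\widehat\M_t^{\proj}=\bigcup_{g\in\Cset_t}\M_t(g),\qquad
\widehat\M_t^{\op}=\bigl\{m\in\widehat\Vset_t^{\pos}:Q_{m,t}\leq Q_{j,t}\text{ for all }j\in\widehat\Vset_t^{\cert}\bigr\}.
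\]
\citet[Proposition~4.1]{li2026} show that the two coincide. We do not use this fact, and we prove coverage for both.

\section{Theoretical Guarantees}

The conditions below are those of \citet[Assumption~5.1]{li2026}.

\begin{assumption}\label{ass:protocol}
The finite integers $M,R$ and the numbers $\tau_r$, $\rho>0$, $\delta\in(0,1)$ and $\pi_{mr}>0$ are nonrandom, with $\sum_{m,r}\pi_{mr}=1$. The objective is specified in advance. Each of $C_{mrt}$, $a_{rt}$, $c_{mt}$ and $w_t$ is $\G_{t-1}$-measurable, while $Y_t$ and $B_{mrt}$ are $\G_t$-measurable. Costs are finite, and statements involving $Q_{m,t}$ are made only at times with $\sum_{s\leq t}w_s>0$.
\end{assumption}

\subsection{Time-uniform coverage and optional stopping}

\begin{theorem}[Li and Zhu]\label{thm:main}
Let Assumption~\ref{ass:protocol} hold, and take $\eta_{mr}=\delta\pi_{mr}$ in \eqref{eq:LU}. Then
\[
\Pp\Bigl(\forall t\geq1:\ \widehat\Vset_t^{\cert}\subseteq\Vset_t^\star\subseteq\widehat\Vset_t^{\pos},\quad
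\M_t^\star\subseteq\widehat\M_t^{\proj}\cap\widehat\M_t^{\op}\Bigr)\geq1-\delta.
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:proofs}. The event in the theorem concerns all times, so on it the inclusions also hold at any finite stopping time.

\subsection{Comparison with the earlier proof}

Let $\psi(\lambda)=-\lambda-\log(1-\lambda)$ for $0\leq\lambda<1$. The proof in \citet[Lemmas~B.1--B.3]{li2026} has four stages.
\begin{enumerate}
\item It quotes Fan's inequality, $e^{\lambda x-\psi(\lambda)x^2}\leq1+\lambda x$ for $x\geq-1$.
\item It recenters, takes a conditional expectation and applies a second inequality to obtain an exponential supermartingale.
\item It mixes over $\lambda$ and quotes Ville's inequality for supermartingales.
\item It repeats these steps for the reflected process, and takes union bounds over tails and over pairs $(m,r)$.
\end{enumerate}
Stage~4 can be shortened by known averaging devices. Stages~1--3 are present in every earlier derivation of this confidence sequence that we know, including the compact ones obtained from \citet{howard2021} and \citet{mineiro2022}.

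The ratio \eqref{eq:ratio} replaces stages~1 and~2, together with the proof of Fan's inequality, by the one line \eqref{eq:derivative}. That line reproves what it replaces: with $t=1$ and $y_1=0$, it integrates to Fan's inequality on $[-1,1]$. No conditional expectation has to be estimated. We keep the mixture in stage~3, because the boundary \eqref{eq:boundary} is defined by it. Since our process is an exact martingale, Ville's inequality reduces to the one line \eqref{eq:passage}. Stage~4 is absorbed into the same mixture.

\section{Conclusion}

The validity of CC-SMCS follows from a product that is visibly a martingale and a lower bound on its logarithmic derivative. The argument uses only that $B_{mrt}$ is adapted, that $\widehat B_{mrt}$ is predictable, and that both lie in $[0,1]$. It therefore applies unchanged to other losses and predictors with that range.

\appendix
\renewcommand{\thesection}{\Alph{section}}
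\section{Proofs}
\label{app:proofs}

\subsection{A deterministic inequality}

For $a,h>0$, the substitution $u=h(1-\lambda)$ gives
\[
I(a,h):=\int_0^1e^{h\lambda}(1-\lambda)^{a-1}\,d\lambda=e^hh^{-a}\gamma(a,h).
\]
Thus $f(\lambda)=e^{\rho|\lambda|}(1-|\lambda|)^{\rho-1}/\{2I(\rho,\rho)\}$ is an even probability density on $(-1,1)$, and \eqref{eq:mix} reads
\begin{equation}
\mix(z,v)=\frac{I(v+\rho,z+v+\rho)}{I(\rho,\rho)}
=2\int_0^1e^{\lambda(z+v)}(1-\lambda)^vf(\lambda)\,d\lambda.
\label{eq:integral}
\end{equation}
In particular, $\mix(z,v)$ increases with $z$.

\begin{lemma}\label{lem:ratio}
For numbers $x_1,y_1,\ldots,x_t,y_t\in[-1,1]$, define $K_t$ by \eqref{eq:ratio}, and put $z=\sum_s(x_s-y_s)$ and $v=\sum_sx_s^2$. Then
\[
\mix(|z|,v)\leq2\int_{-1}^1K_t(\lambda)f(\lambda)\,d\lambda.
\]
\end{lemma}

\begin{proof}
Since $f$ is even, negating all the numbers changes neither side, so assume $z\geq0$. For $0\leq\lambda<1$, the identity $u/(1+\lambda u)=u-\lambda u^2/(1+\lambda u)$ gives
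\begin{equation}
(\log K_t)'(\lambda)
=z-\sum_s\frac{\lambda x_s^2}{1+\lambda x_s}+\sum_s\frac{\lambda y_s^2}{1+\lambda y_s}
\ \geq\ z-\frac{\lambda v}{1-\lambda},
\label{eq:derivative}
\end{equation}
because every denominator is at least $1-\lambda>0$. Integrating from $K_t(0)=1$ yields $K_t(\lambda)\geq e^{\lambda(z+v)}(1-\lambda)^v$. Insert this bound in \eqref{eq:integral}, and use $K_t>0$ on $(-1,0)$.
\end{proof}

\subsection{Main time-uniform theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x_{mrs}=a_{rs}(B_{mrs}-\widehat B_{mrs})\in[-1,1]$, and take a version of $y_{mrs}=\E[x_{mrs}\mid\G_{s-1}]$ with values in $[-1,1]$. The difference $x_{mrs}-X_{mrs}$ is $\G_{s-1}$-measurable, so $x_{mrs}-y_{mrs}=X_{mrs}-\mu_{mrs}$. Hence, almost surely,
\begin{equation}
\sum_{s\leq t}(x_{mrs}-y_{mrs})=S_{mr,t}-A_{r,t}\Gamma_{mr,t},\qquad
\sum_{s\leq t}x_{mrs}^2=V_{mr,t}.
\label{eq:sums}
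\end{equation}
Define
\[
N_t=\sum_{m,r}\pi_{mr}\int_{-1}^1\prod_{s\leq t}\frac{1+\lambda x_{mrs}}{1+\lambda y_{mrs}}\,f(\lambda)\,d\lambda.
\]
For fixed $m,r,\lambda$, the factor with index $s$ is positive, bounded and $\G_s$-measurable, with conditional mean one given $\G_{s-1}$. Each product is therefore a martingale. By Tonelli's theorem, $(N_t)$ is a nonnegative martingale with $N_0=1$.

Let $F_t\in\G_t$ be the event that $t$ is the first time with $N_t\geq1/\delta$. These events are disjoint, so for every $n$,
\begin{equation}
\sum_{t\leq n}\Pp(F_t)\leq\delta\sum_{t\leq n}\E[N_t\1_{F_t}]
=\delta\sum_{t\leq n}\E[N_n\1_{F_t}]\leq\delta.
\label{eq:passage}
\end{equation}
Thus, with probability at least $1-\delta$, we have $N_t<1/\delta$ for all $t$. On this event, Lemma~\ref{lem:ratio} and \eqref{eq:sums} give, for all $t,m,r$,
\[
\mix\bigl(|S_{mr,t}-A_{r,t}\Gamma_{mr,t}|,\,V_{mr,t}\bigr)\leq\frac{2N_t}{\pi_{mr}}<\frac{2}{\eta_{mr}}.
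\]
Since $\mix$ increases in its first argument, $|S_{mr,t}-A_{r,t}\Gamma_{mr,t}|\leq b_{\eta_{mr},\rho}(V_{mr,t})$. So $L_{mr,t}\leq\Gamma_{mr,t}\leq U_{mr,t}$ when $A_{r,t}>0$, and the same holds trivially when $A_{r,t}=0$. That is, $\Gamma_t\in\Cset_t$.

The definitions now give $\widehat\Vset_t^{\cert}\subseteq\Vset_t^\star\subseteq\widehat\Vset_t^{\pos}$ and $\M_t^\star=\M_t(\Gamma_t)\subseteq\widehat\M_t^{\proj}$. Finally, a member of $\M_t^\star$ lies in $\Vset_t^\star\subseteq\widehat\Vset_t^{\pos}$ and costs no more than any member of $\Vset_t^\star\supseteq\widehat\Vset_t^{\cert}$. It therefore lies in $\widehat\M_t^{\op}$.
\end{proof}

\end{document}
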